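# Detection without Diagnosis: Sample Size Thresholds for Invariant Goodness-of-Fit Tests of Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many observations an affine invariant goodness-of-fit test needs to tell a wrong radial law from a failure of ellipticity. Consider $n=m+q$ observations in dimension $m$, with independent components that have uniformly bounded moments of every order and densities bounded below on an interval. We construct an elliptical law, depending only on $m$ and the mean kurtosis, that no invariant procedure can asymptotically distinguish from the true law if $q\le m^{2/3-\delta}$. If the third cumulants vanish, this holds up to $q\le m^{1-\delta}$. Yet a mean excess kurtosis bounded away from zero can be detected once $q\ge m^{2/3+\delta}$. Thus normality can be rejected with probability tending to one while the nature of the departure remains out of reach. Explicit tests show that the exponent $1$ cannot be improved, and that $2/3$ cannot be improved when the centre is known.

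## 1. Introduction

Elliptically contoured (EC) distributions are the usual first resort when the multivariate normal (MVN) model fails. Their densities on $\mathbb R^m$ have the form

$$c_m\det(\mathbf V)^{-1/2}\,\phi_m\big((x-\mu)^T\mathbf V^{-1}(x-\mu)\big).\tag{1.1}$$

A standardized observation factors as $R\boldsymbol U$. The direction $\boldsymbol U$ is uniform and independent of the radius $R$, and the generator $\phi_m$ determines the law of $R$.

Ducharme and Lafaye de Micheaux [3] ask that a goodness-of-fit (GoF) test for (1.1) be affine invariant and that it supply diagnostic (Dx) information. Their smooth test statistic splits as $\mathcal Q=\mathcal U+\mathcal I+\mathcal R$. The three terms address the uniformity of $\boldsymbol U$, its independence from $R$, and the law of $R$. The split tells a user what to do after a rejection. A departure of type $\mathcal R$ calls for another generator, whereas one of type $\mathcal U$ or $\mathcal I$ calls for leaving the EC family. The evidence for this in [3] is a bivariate experiment, and its transfer to higher dimensions is left open.

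Invariance has a known price. If $n\le m+1$, all samples in general position are affinely equivalent, so invariant statistics are constant [7, 17]. The relevant resource is therefore the surplus $q=n-m$. We determine, on the scale of powers of $m$, the surplus needed to diagnose non-ellipticity when the data have independent components (IC). Under the assumptions of Section 2, the answer is as follows.

| Components | Every invariant test of ellipticity is asymptotically powerless if | A consistent invariant test exists if |
|---|---|---|
| Zero third and non-negligible fourth cumulants | $q\le m^{1-\delta}$ | $q\ge m^{1+\delta}$ |
| Non-negligible third cumulants | $q\le m^{2/3-\delta}$ | $q\ge m^{2/3+\delta}$, with known centre |

The obstacle is not that the data look normal. When the mean excess kurtosis stays away from zero, a surplus of $m^{2/3+\delta}$ suffices to reject the MVN. The data look instead like a particular non-normal EC law.

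The Dx value of smooth test components was examined in fixed dimension by Henze [6] and Klar [9]. Recent high-dimensional tests of normality [1], ellipticity [18] and the IC model [10] avoid whitening, and so give up affine invariance. A high-dimensional test of radius–direction independence appears in [20]. These works analyse particular statistics. So does [8], which compares spectral statistics under EC and IC models. We know of no earlier bound that covers all invariant tests of ellipticity against IC laws when $n>m+1$.

Our main theorem is also a universality statement for the column span of a nearly square random matrix. Nguyen and Vu [13] proved asymptotic normality of coordinates of the normal vector of a random hyperplane. The four moment theorem of Tao and Vu [15] concerns smooth functions of finitely many eigenvalues. Here the comparison is in total variation for the whole subspace, and it extends to ranges where that subspace is asymptotically singular to the uniform law.

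The proof borrows Lindeberg's replacement method, resolvent estimates [4], the cumulant expansion [11], and Schwinger–Dyson identities for the orthogonal group [2]. As in [14], it uses the fact that a column matters only modulo the span of the others. Its new ingredients are a path of signed laws along which the radial variance is constant, and a derivative bound that lets the Schwinger–Dyson identities be iterated for an arbitrary measurable test.

Section 2 states the main theorem, and Section 3 gives the tests that complement it. Section 4 draws the consequences for the $\mathcal Q=\mathcal{UIR}$ decomposition. Section 5 treats examples and Section 6 lists open points. Proofs are in Appendices A and B.

## 2. The elliptical twin of an independent component law

Let the rows of the $n\times m$ matrix $\mathbf X$ be independent copies of

$$X=\mu+\rho\,\mathbf A S.\tag{2.1}$$

Here $\mathbf A$ is invertible, and $S=(S_1,\dots,S_m)^T$ has independent coordinates with mean 0 and variance 1. The scalar $\rho>0$ is independent of $S$ and has an arbitrary law. The IC model is the case $\rho\equiv1$. The laws of the $S_a$ may differ and may depend on $m$, subject to the following conditions with fixed constants.

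*Assumption* A: For every $k$, $\max_a\mathbb E|S_a|^k\le C_k$.

*Assumption* B: Each $S_a$ has a density $f_a$ that is at least $c_0>0$ on some interval of length $c_0$.

Write $\kappa_{k,a}$ for the $k$-th cumulant of $S_a$, and $\langle\cdot\rangle$ for an average over $a=1,\dots,m$. The mean excess kurtosis is $\kappa=\langle\kappa_4\rangle$. Assumption B bounds $\operatorname{Var}(S_a^2)$ from below, so $\kappa_{4,a}\ge-2+c_1$ for some $c_1\in(0,1)$.

Let $\lambda$ be standard normal, conditioned on $|\lambda|\le\log m$. Set $v=1+\lambda\sqrt{\kappa/m}$, where the root is imaginary if $\kappa<0$. Let $S^\circ$ have the spherical density with generator

$$\phi_m(y)=\big|\mathbb E\,v^{-m/2}e^{-y/(2v)}\big|.\tag{2.2}$$

If $\kappa\ge0$, then $S^\circ$ is simply $\sqrt v$ times a standard normal vector. We call the EC law of $\mu+\rho\mathbf AS^\circ$ the *twin* of (2.1), and write $\mathbb E^\circ$ for expectation under sampling from it.

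A test is a measurable function $\psi(\mathbf X)\in[0,1]$. It is *linear invariant* if $\psi(\mathbf{XB})=\psi(\mathbf X)$ for all invertible $\mathbf B$. It is *affine invariant* if it is also unchanged by a common translation of the rows.

**Theorem 2.1.** *Suppose Assumptions A and B hold. Let $n=m+q$ with $q\ge1$, and put $s=\max(q,\lceil\sqrt m\rceil)$. For every $\eta>0$, all sufficiently large $m$ and every affine invariant test $\psi$:*

*i) we have*
$$|\mathbb E\psi-\mathbb E^\circ\psi|\le Cm^{\eta}\,\frac{s^{3/2}}{m};$$

*ii) if $\kappa_{3,a}=0$ for all $a$, then*
$$|\mathbb E\psi-\mathbb E^\circ\psi|\le Cm^{\eta}\Big(\frac sm\Big)^{3/2}.$$

*The constant $C$ and the lower bound on $m$ depend only on $\eta$ and the constants in the assumptions. If $\mu=0$, the same bounds hold for all linear invariant tests.*

**Remark 1.** The column span of $\mathbf X$ is a maximal linear invariant, so Theorem 2.1 bounds a total variation distance between random subspaces. By the triangle inequality, it also applies to two IC laws with the same $\kappa$. Whenever the bound tends to zero, this one number is all that invariant inference retains of the $m$ component laws.

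## 3. Tests that attain the thresholds

Fix $0<\delta\le1/10$. Each test below discards any observations beyond the stated number.

### 3.1. Detecting non-normality

Take $q=\lceil m^{2/3+\delta}\rceil$. Let $\mathbf H$ be the inverse of the centred sum of squares matrix of the first $m+\lfloor q/2\rfloor$ observations. Split the others into quadruples. From a quadruple $(X_1,\dots,X_4)$, form $x=(X_1-X_2)/\sqrt2$, $y=(X_3-X_4)/\sqrt2$ and

$$W=(x^T\mathbf Hx-y^T\mathbf Hy)^2-4(x^T\mathbf Hy)^2 .$$

The test $\psi_1$, a split-sample relative of Mardia's kurtosis test [12], rejects if $(\sum W)^2>(\log m)\sum W^2$.

### 3.2. Diagnosis through fourth moments

Take $q=\lceil m^{1+\delta}\rceil$ and $k=\lfloor n/4\rfloor$. Form $2k$ disjoint differences of observations, divided by $\sqrt2$. Whiten the last $k$ by the second moment matrix of the first $k$, and call the results $x_1,\dots,x_k$. Let $T_4$ be the average, over ordered quadruples of distinct indices, of

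$$h(x,y,z,w)=(x\cdot y)^4\{|z|^2|w|^2+2(z\cdot w)^2\}-3(x\cdot z)^2(x\cdot w)^2|y|^4 .$$

The test $\psi_2$ rejects if $T_4>m^3/\log m$ and, in addition,

$$m/2\le|x_i|^2\le2m\ \text{ for all }i,\qquad\Big\|k^{-1}\sum_i x_ix_i^T\Big\|\le2 .\tag{3.1}$$

Condition (3.1) removes the need for moment assumptions under the null hypothesis.

### 3.3. Diagnosis through third moments

Suppose the centre is known to be 0, and take $q=\lceil m^{2/3+\delta}\rceil$. Put

$$\mathbf P=\mathbf I-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T,\qquad c_{ij}=\frac{P_{ij}}{\sqrt{P_{ii}P_{jj}}},\qquad T_3=\sum_{i\ne j}c_{ij}^3 .$$

The test $\psi_3$ rejects if $T_3^2>(\log m)\sum_{i\ne j}c_{ij}^6$. It is linear invariant, while $\psi_1$ and $\psi_2$ are affine invariant.

**Theorem 3.1.** *Let $m\to\infty$. Consider alternatives (2.1) with $\rho\equiv1$ that satisfy Assumptions A and B.*

*i) The size of $\psi_1$ over all MVN laws tends to 0. Its power tends to 1 if $\liminf|\kappa|>0$.*

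*ii) The size of $\psi_2$ over all EC densities tends to 0. Its power tends to 1 if $\liminf\langle\kappa_4^2\rangle>0$.*

*iii) The size of $\psi_3$ over all densities symmetric about 0 tends to 0. Its power tends to 1 if $\mu=0$ and $\liminf\langle\kappa_3^2\rangle>0$.*

## 4. Invariance and the limits of the $\mathcal Q=\mathcal{UIR}$ decomposition

Announcing a departure of type $\mathcal U$ or $\mathcal I$ amounts to rejecting ellipticity. Such an announcement is diagnostic only if it is rare when the generator alone is wrong. Applying this requirement to the twin gives the following consequence of Theorem 2.1.

**Corollary 4.1.** *Suppose Assumptions A and B hold, and fix $0<\delta\le1/6$. Suppose either that $q\le m^{2/3-\delta}$, or that all $\kappa_{3,a}$ vanish and $q\le m^{1-\delta}$. If an affine invariant rule announces a departure of type $\mathcal U$ or $\mathcal I$ with probability at most $\alpha$ under every EC density, then it does so with probability at most $\alpha+O(m^{-\delta})$ under (2.1).*

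This covers every order of the smooth test, fixed or data-driven, every equivariant estimator, and every invariant rescaling of the components.

Consider in particular an IC law with zero third cumulants and $|\kappa|$ bounded away from zero. By Maxwell's theorem [5], it is not elliptical. In the range

$$m^{2/3+\delta}\le n-m\le m^{1-\delta},\tag{4.1}$$

the MVN is rejected with probability tending to one. If the user responds by adopting the generator (2.2), then every invariant level $\alpha$ test of the new model accepts it with probability at least $1-\alpha-o(1)$. The cycle of testing and correcting can therefore end at a wrong model.

## 5. Applications to some distributions

### 5.1. Laplace, logistic and exponential components

Independent Laplace components have $\kappa=3$, so their twin is the normal scale mixture with variance $1+\lambda\sqrt{3/m}$. For logistic components, replace 3 by $6/5$. Both exhibit the gap (4.1), and both can be diagnosed once $q\ge m^{1+\delta}$.

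Centred exponential components have $\kappa_{3,a}=2$ and $\kappa=6$. With known centre, their threshold for diagnosis is $q=m^{2/3+o(1)}$.

### 5.2. The Khintchine distribution

The first alternative in the experiment of [3] is a random multiple of a uniform point in a square. There the scaled $\mathcal U$ component has power 97.6% at $n=400$. The $m$-dimensional analogue is (2.1) with uniform components, for which $\kappa=-6/5$. Corollary 4.1 applies whatever the law of the multiplier $\rho$. Hence no valid invariant Dx rule has nontrivial limiting sensitivity to this alternative when $q\le m^{1-\delta}$.

## 6. Conclusions

Under affine invariance, identifying a departure can require a polynomially larger surplus of observations than detecting it. Three points are not settled here. The factor $m^\eta$ leaves the critical windows open, in particular the range where $q$ is comparable to $m$. For skewed components, the lower bound holds whether or not the centre is known, but our matching test needs a known centre. Finally, the proof uses moments of all orders.

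## Appendix A. Proof of Theorem 2.1

For a fixed diagonal matrix $\mathbf D$, the test $\psi(\mathbf D\,\cdot)$ is linear invariant whenever $\psi$ is. Conditioning on the multipliers $\rho_i$, we may thus take $\mu=0$, $\mathbf A=\mathbf I$, $\rho\equiv1$ and $\psi$ linear invariant. The bounds are trivial if $s>m^{1-\eta/2}$. So, with $\delta=\eta/2$, assume

$$m^{-1/2}\le\varepsilon:=s/m\le m^{-\delta}.$$

A quantity is *negligible* if it is $O(m^{-D})$ for every $D$. Write $\xi\prec\xi'$ if $\mathbb P(|\xi|>m^{\gamma}\xi')$ is negligible for every $\gamma>0$. Such a bound with a deterministic right side of polynomial size passes to expectations when $\xi$ has polynomially bounded moments. We must show that $\mathbb E\psi-\mathbb E^\circ\psi\prec m^{1/2}\varepsilon^{3/2}$ in case i), and $\prec\varepsilon^{3/2}$ in case ii). Errors $O(1/m)$ are harmless.

We use two standard inequalities. First, let $x,y$ have jointly independent centred entries with $L^k$ norms at most $C_k\log m$. For a fixed matrix $M$ with Frobenius norm $\|M\|_F$, [19] gives

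$$x^TMx-\mathbb E\,x^TMx\prec\|M\|_F,\qquad x^TMy\prec\|M\|_F .\tag{A.1}$$

Second, the matrix Chernoff bound [16] applies to a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. If the mean of the sum has its spectrum in $[a,a']$ and $0<t<1$, then the sum has its spectrum in $[(1-t)a,(1+t)a']$, except with probability $2d\,e^{-t^2a/(3b)}$.

### A.1. Projections

**Lemma A.1.** *Let $W$ be $n\times m'$, with $m-s\le m'\le m$. Suppose its entries are independent and centred, with variances at least a constant $\tau>0$ and $L^k$ norms at most $C_k\log m$. Let $P$ project onto the orthogonal complement of its columns, and put $\mathcal S_k=\sum_{i,j}P_{ij}^k\ge0$. Then*

$$P_{ii}\prec\varepsilon,\qquad\mathcal S_k\prec m\varepsilon^k\ \ (k\ge4),\qquad\mathcal S_3\prec m\varepsilon^{5/2},\qquad\mathbb E\,\mathcal S_3\prec m\varepsilon^3 .$$

*Proof.* Put $\zeta=\varepsilon s$, $\Gamma=(W^TW+\zeta I)^{-1}$ and $G=I-W\Gamma W^T$. Then $P\preceq G\preceq I$, and

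$$\operatorname{tr}G=n-m'+\zeta\operatorname{tr}\Gamma,\qquad 1/\Gamma_{aa}=\zeta+y_a^TG^{(a)}y_a .$$

Here $y_a$ is column $a$, and $G^{(a)}$ is built without it. Also $0\le\operatorname{tr}G^{(a)}-\operatorname{tr}G\le1$.

If $\zeta\operatorname{tr}\Gamma\ge s$, then $\operatorname{tr}\Gamma\ge1/\varepsilon$. Otherwise $\operatorname{tr}G\le3s$, and (A.1) gives $1/\Gamma_{aa}\prec s$. In either case $1/\operatorname{tr}\Gamma\prec\varepsilon$, and therefore $s\prec\operatorname{tr}G$.

Since $\|G^{(a)}\|_F^2\le\operatorname{tr}G^{(a)}$, (A.1) now gives $1/\Gamma_{aa}\ge\tau\operatorname{tr}G/2$ outside a negligible event. Hence

$$1/\operatorname{tr}\Gamma\prec\varepsilon,\qquad\max_{a,b}|\Gamma_{ab}|\prec s^{-1},\qquad\|\Gamma\|_F^2\le\zeta^{-1}\operatorname{tr}\Gamma\prec\varepsilon^{-2}s^{-1}.$$

The same argument gives these bounds for the matrix $\Gamma'$ built without two rows $w_i,w_j$.

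The block of $G$ on $\{i,j\}$ is the inverse of $(\delta_{kl}+w_k^T\Gamma'w_l)_{k,l\in\{i,j\}}$. Put $u=w_i^T\Gamma'w_j$ and $t_k=1+\mathbb E(w_k^T\Gamma'w_k\mid\Gamma')$, so that $1/t_k\prec\varepsilon$. By (A.1),

$$G_{ii}\prec\varepsilon,\qquad G_{ij}\prec\varepsilon s^{-1/2},\qquad G_{ij}+u/(t_it_j)\prec\varepsilon s^{-1}.$$

Moreover,

$$\mathbb E(u^3\mid\Gamma')=\sum_{a,b}\mathbb Ew_{ia}^3\,\mathbb Ew_{jb}^3\,(\Gamma'_{ab})^3\prec\varepsilon^{-2}s^{-2}.$$

Thus $\mathbb EG_{ij}^3\prec\varepsilon^3s^{-2}$. The Schur product theorem gives $0\le\mathcal S_k\le\sum_{i,j}G_{ij}^k$. Consequently

$$\mathcal S_k\prec m\varepsilon^k(1+ms^{-k/2}),\qquad\mathbb E\mathcal S_3\prec m\varepsilon^3(1+ms^{-2}).$$

The claims follow because $s^2\ge m$. ∎

### A.2. Creating a normal component

**Lemma A.2.** *Suppose two families of component laws satisfy Assumptions A and B and have the same moments of order less than $N$, coordinate by coordinate. Then the corresponding values of $\mathbb E\psi$ differ by $\prec m^2\varepsilon^{N/2}$.*

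*Proof.* Replace the entries one at a time, and consider entry $(i,a)$. Given the other columns, $\psi$ depends on column $y_a$ only through $Py_a$, where $P$ is as in Lemma A.1.

By Assumption B, each entry can be drawn, with a fixed probability $p_0>0$, from a translate of a smooth bump density $\chi$. We choose $\chi$ so that $\int(\chi^{(k)})^2/\chi<\infty$ for all $k$. Let $\mathcal J$ be the set of $j\ne i$ for which entry $(j,a)$ is drawn in this way.

Lemma A.1 and the matrix Chernoff bound give $\sum_{j\in\mathcal J}Pe_je_j^TP\succeq(p_0/4)P$ outside a negligible event. There is then a vector $u$, supported on $\mathcal J$, with

$$Pu=Pe_i,\qquad|u|^2\le4P_{ii}/p_0\prec\varepsilon .$$

Average $\psi$ over the entries in $\mathcal J$, and regard the result as a function of entry $(i,a)$. Its $N$-th derivative is at most $\|(u\cdot\nabla)^N\chi^{\otimes\mathcal J}\|_1$.

This norm is at most $C|u|^N$. To see this, expand the derivative and divide by $\chi^{\otimes\mathcal J}$. Terms involving different sets of coordinates are orthogonal in $L^2(\chi^{\otimes\mathcal J})$, and each set carries boundedly many terms.

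By Taylor's formula, each replacement therefore costs $\prec\varepsilon^{N/2}$. ∎

Fix $N\ge8/\delta$. For a small constant $\tau>0$, add to $f_a$ a polynomial of size $O(\tau)$ on the interval of Assumption B. Choose it so that the total mass stays 1, the variance becomes $1-2\tau$, and the other cumulants of order less than $N$ are unchanged. This is possible because the intervals lie in a fixed compact set, so the Gram matrices of the monomials on them are uniformly invertible.

For small $\tau$ the result is the density of a variable $S'_a$, whose cumulants we denote by $\kappa'_{k,a}$. Its convolution with $N(0,2\tau)$ satisfies both assumptions. By Lemma A.2, we may assume from now on that $S_a$ has this convolved law. We also take $\tau$ so small that

$$2-c_1\le(2-c_1/2)(1-\tau)^2.\tag{A.2}$$

### A.3. A path with constant radial variance

For $v_a\in[\tau,1]$ and a bounded real number $\vartheta$, put $b_a=\sqrt\vartheta\,v_a^2$ and

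$$\nu_\lambda=\bigotimes_{a}N\big(0,v_a+\lambda b_a/\sqrt m\big),\qquad\nu=\mathbb E\,\nu_\lambda .$$

Here $\lambda$ is as in Section 2. Normal densities with complex variance are defined by the usual formula. The signed measure $\nu$ is real, has total mass 1, and is invariant under sign changes of the coordinates. We write $\|\cdot\|$ for the total variation norm of a measure.

**Lemma A.3.** *Suppose $-\vartheta\langle v^2\rangle\le2-c$ for a constant $c\in(0,1)$. Then $\|\nu_\lambda\|\le e^{(2-c)\lambda^2/4}$. Moreover, $\|\nu\|-1$ and $|\nu|(\max_a|y_a|>\log m)$ are negligible.*

*Proof.* Only $\vartheta<0$ needs an argument. Put $\alpha_a=|\vartheta|^{1/2}v_a$ and $z_a=y_a/\sqrt{v_a}$, so that $\langle\alpha^2\rangle\le2-c$.

For real $u$, the modulus of the $N(0,1+\mathrm iu)$ density is $(1+u^2)^{1/4}$ times the $N(0,1+u^2)$ density. So $|\nu_\lambda|$ is at most $e^{(2-c)\lambda^2/4}$ times a law under which the $z_a$ are independent normals with variances $1+O(m^{-1}\log^2m)$. The expectation of this factor is bounded. Hence events that are uniformly negligible under these normal laws are negligible for $|\nu|$. This proves the first and last claims.

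The density of $\nu_\lambda$ relative to $\nu_0$ is $\exp\sum_{k\ge1}(\mathrm i\lambda)^kh_k$, where

$$h_k=\frac{(-1)^{k-1}}{2m^{k/2}}\sum_a\alpha_a^k\Big(z_a^2-\frac1k\Big).$$

Outside a set negligible for $|\nu|$, we have $|h_1|\le\log m$, $|h_2|\le1/2-c/8$, and $|h_k|\le C^km^{1-k/2}$ for $k\ge3$. There, for any $D$, the factor $\exp\sum_{k\ge3}(\mathrm i\lambda)^kh_k$ equals

$$1+\sum_{k=3}^{k_0}g_k(\mathrm i\lambda)^k+O(m^{-D}),$$

with $k_0$ fixed and real $g_k=O(m^{-1/2})$.

Extend the integral in $\lambda$ to the whole line, at negligible cost. The integral of $e^{\mathrm i\lambda h_1-(1/2+h_2)\lambda^2}$ is positive, and inserting $(\mathrm i\lambda)^k$ multiplies it by $O(\log^km)$. The main term is therefore positive for large $m$, so $d\nu/d\nu_0\ge-O(m^{-D})$ on the set considered. Thus the negative part of $\nu$ is negligible. ∎

Split the coordinates into a bounded number $J$ of groups, each of size at most $c_1\tau^2m/8$. As $t$ runs through $[0,J]$, let $\sigma_a(t)$ decrease linearly from 1 to 0, one group per unit of time. Define $v_a(t)$ and $\vartheta(t)$ by

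$$v_a=1-\tau-(1-2\tau)\sigma_a^2,\qquad\langle\sigma^4\kappa_4\rangle+\vartheta\langle v^2\rangle^2=\kappa .\tag{A.3}$$

These functions and their derivatives are bounded. Lemma A.3 applies at all times, because

$$-\vartheta\langle v^2\rangle=\frac{\langle-(1-\sigma^4)\kappa_4\rangle}{\langle v^2\rangle}\le\Big(2-\frac{c_1}2\Big)+\frac{c_1}4 .$$

The first term on the right accounts for the finished groups, by (A.2). The second accounts for the group in transit.

Let $\mathsf M_t$ be the signed law of the $n\times m$ matrix $x_{ia}=\sigma_aS'_{ia}+Y_{ia}$. Here the $S'_{ia}$ are independent copies of the $S'_a$, and $Y$ independently has law $\nu^{\otimes n}$. With $Z$ a standard normal matrix, put

$$\Phi(x)=\mathbb E\,\psi(x+\sqrt\tau Z),\qquad\Lambda_t(p)=\int p(\partial)\Phi\,d\mathsf M_t .$$

In this formula $p$ is a polynomial in variables $\xi_{ia}$, and $p(\partial)$ replaces $\xi_{ia}$ by $\partial/\partial x_{ia}$. Every partial derivative of $\Phi$ is bounded, and $\Phi(xO)=\Phi(x)$ for orthogonal $O$.

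At the start of the path, $\Lambda_0(1)=\mathbb E\psi$. At the end, $v_a=1-\tau$ and $b_a=\sqrt\kappa$. Lemma A.3, applied with $v_a=1$ and $\vartheta=\kappa$, then shows that $\Lambda_J(1)-\mathbb E^\circ\psi$ is negligible. It remains to bound $\Lambda_J(1)-\Lambda_0(1)$.

### A.4. A bound on derivatives

A *diagram* is a bipartite multigraph together with a weight $\omega:\{1,\dots,m\}^c\to\mathbb R$. It has $r$ row vertices, each of degree at least 3, $c$ column vertices, each of degree at least 1, and $d$ edges. Let $r_3$ be the number of rows of degree 3. The polynomial and the *size* of the diagram are

$$p=\sum_{i_1,\dots,i_r\le n}\ \sum_{a_1,\dots,a_c\le m}\omega(a)\prod_{\text{edges }(u,w)}\xi_{i_ua_w},$$

$$\mathsf z(p)=\|\omega\|_\infty\,m^{(r+c)/2}\,\varepsilon^{(d-c)/2-r_3/4}.$$

**Lemma A.4.** *For diagrams with boundedly many edges, $\Lambda_t(p)\prec\mathsf z(p)$ uniformly in $t$. If $r=r_3=2$, the factor $\varepsilon^{-r_3/4}$ can be omitted.*

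*Proof.* The measure $|\nu|^{\otimes n}$ has mass at most 2. Let $\widetilde{\mathbb E}$ denote expectation when $Y$ is drawn from its normalization.

First let $p=\Theta\cdot\xi^{\otimes d}$ be given by a tensor $\Theta$ that involves only a set $\mathcal C$ of at most $s$ columns. Let $P$ project onto the orthogonal complement of the other columns of $x+\sqrt\tau Z$.

Given those columns, the average of $\psi$ over $Z_{\mathcal C}$ depends on $x_{\mathcal C}$ only through $Px_{\mathcal C}$. Its tensor of $d$-th derivatives has Euclidean norm at most $(d!/\tau^d)^{1/2}$, by Bessel's inequality for Hermite polynomials. Hence

$$|\Lambda_t(p)|\le C\,\widetilde{\mathbb E}\,\big\|(P\otimes I)^{\otimes d}\Theta\big\| .\tag{A.4}$$

Given all the $|Y_{ia}|$, the entries of $x+\sqrt\tau Z$ are independent and centred, with variances at least $\tau$. By Lemma A.3, Lemma A.1 therefore applies to $P$ outside a negligible event.

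Now let $p$ be a diagram, and choose $\mathcal C$ uniformly among sets of $s$ columns. The probability $\pi(a)$ that $\mathcal C$ contains $a_1,\dots,a_c$ is at least $(\varepsilon/2)^c$. The polynomial $p$ is the average over $\mathcal C$ of the diagrams with weights $\omega(a)\mathbf 1\{a\in\mathcal C^c\}/\pi(a)$.

The tensor of such a diagram factors into a column part and a row part. The column part has norm at most $C\|\omega\|_\infty\varepsilon^{-c}s^{c/2}$. After projection, a row of degree $k$ contributes the factor $\sum_i(Pe_i)^{\otimes k}$, whose norm is $\mathcal S_k^{1/2}$.

The first claim now follows from (A.4) and Lemma A.1. If $r=r_3=2$, the row part has norm $\mathcal S_3$, and we use the bound on its expectation instead. ∎

### A.5. Integration by parts

Put $M_0=\lceil4/\delta\rceil$ and $D=3M_0+6$, and fix an integer $L>2D/\delta$. Define

$$K=\frac{1-\tau}2\sum_{i,a}\xi_{ia}^2+\sum_{k=3}^L\sum_{i,a}\frac{\sigma_a^k\kappa'_{k,a}}{k!}\xi_{ia}^k+\frac{\vartheta}{8m}\sum_i\Big(\sum_av_a^2\xi_{ia}^2\Big)^2,$$

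$$\mathcal L_{ab}=\sum_j\Big(\xi_{ja}\frac{\partial}{\partial\xi_{jb}}-\xi_{jb}\frac{\partial}{\partial\xi_{ja}}\Big).$$

The quadratic part of $K$ does not depend on $t$ and is annihilated by $\mathcal L_{ab}$. A dot denotes differentiation in $t$.

**Lemma A.5.** *For monomials $p$ of bounded degree,*

$$\Lambda_t(\mathcal L_{ab}p+p\,\mathcal L_{ab}K)=O(m^{1-D}).\tag{A.5}$$

*Moreover,*

$$\Lambda_J(1)-\Lambda_0(1)=\int_0^J\Lambda_t(\dot K)\,dt+O(1/m).\tag{A.6}$$

*Proof.* The cumulant expansion [11, Prop. 3.1] states that

$$\mathbb E\,S'_ag(S'_a)=\sum_{k=2}^L\frac{\kappa'_{k,a}}{(k-1)!}\,\mathbb E\,g^{(k-1)}(S'_a)+O\big(\mathbb E|S'_a|^{L+1}\sup|g^{(L)}|\big).$$

Apply it with $g(z)$ equal to the integral of $p(\partial)\Phi$ when $S'_{ia}$ is frozen at $z$. To bound the remainder, use (A.4) with $\mathcal C$ consisting of $a$ and the columns occurring in $p$. Then $P$ does not depend on $z$, so

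$$\sup|g^{(L)}|\le C\,\widetilde{\mathbb E}P_{ii}^{L/2}=O(m^{-D}).$$

Under $\nu_\lambda$, multiplication by $Y_{ia}$ acts as $(v_a+\lambda b_a/\sqrt m)\,\partial_{ia}$. Integrating by parts in $\lambda$ replaces a factor $\lambda$ by $\partial/\partial\lambda$, which acts as $\sum_{a'}b_{a'}\partial_{ia'}^2/(2\sqrt m)$ by the heat equation. The boundary terms at $|\lambda|=\log m$ are negligible by Lemma A.3. Together these facts give

$$\int x_{ia}\,p(\partial)\Phi\,d\mathsf M_t=\Lambda_t\big(p\,\partial K/\partial\xi_{ia}\big)+O(m^{-D}).$$

Orthogonal invariance gives $\sum_i(x_{ib}\partial_{ia}-x_{ia}\partial_{ib})\Phi=0$. Apply $p(\partial)$, use the rule

$$p(\partial)\,x_{ia}=x_{ia}\,p(\partial)+(\partial p/\partial\xi_{ia})(\partial),$$

and integrate. This proves (A.5).

Differentiating $\Lambda_t(1)$ in $t$ inserts the operator

$$\sum_{i,a}\Big\{\dot\sigma_aS'_{ia}\,\partial_{ia}+\tfrac12\big(\dot v_a+\lambda_i\dot b_a/\sqrt m\big)\partial_{ia}^2\Big\},$$

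where $\lambda_i$ is the mixing variable of row $i$. The same two expansions turn this operator into $\dot K(\partial)$.

The derivative $\dot b_a$ may be unbounded near a zero of $\vartheta$, but among the errors it multiplies only the negligible boundary terms. Also $\int|\dot b_a|\,dt$ is bounded, since $\vartheta$ is a bounded rational function of bounded degree on each unit interval. This proves (A.6). ∎

### A.6. Reduction of diagrams

Call a column *closed* if it has degree 2 and $\omega$ does not depend on its label. Call a diagram closed if all its columns are closed.

Suppose column $w$ of a diagram $p$ is not closed, and pick an edge $e$ at $w$. For a labelling $(i,a)$ and a label $b$, let $p^b_{i,a}$ be the corresponding monomial with the column label of $e$ changed from $a_w$ to $b$. Apply (A.5) to $p^b_{i,a}$ and $\mathcal L_{a_wb}$. Then multiply by $\omega(a)$ and sum over $i,a,b$. Recall that

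$$\mathcal L_{ab}\,\xi_{ja'}=\delta_{ba'}\,\xi_{ja}-\delta_{aa'}\,\xi_{jb}.\tag{A.7}$$

The resulting terms are of three kinds.

- The action on $e$ gives $(m-1)p$.
- The action on another edge $e'$, at a column $w'$, gives two diagrams. In the first, $e$ and $e'$ exchange columns. In the second, which carries a minus sign, $w$ and $w'$ are identified and $e,e'$ move to a new closed column. If no edge remains at the identified column, its label is summed out of the weight.
- The factor $\mathcal L_{a_wb}K$ adds a row. Its terms are bounded multiples of $\sum_j\xi_{ja_w}\xi_{jb}^{k-1}$ and $\sum_j\xi_{ja_w}^{k-1}\xi_{jb}$ with $3\le k\le L$, and of $m^{-1}\sum_{j,a'}v_{a'}^2\,\xi_{ja_w}\xi_{jb}\xi_{ja'}^2$.

Dividing by $m-1$ expresses $\Lambda_t(p)$, up to the error in (A.5), as a sum of $\Lambda_t(p')$ over boundedly many diagrams $p'$. The table lists all possible moves. Its last two columns are upper bounds, up to constants.

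| Move | Change in $(r,c,d)$ | Weight factor | Size factor |
|---|---|---|---|
| 1. Exchange | $(0,0,0)$ | $m^{-1}$ | $m^{-1}$ |
| 2. Identification, $w'\ne w$, not both of degree 1 | $(0,0,0)$ | $m^{-1}$ | $m^{-1}$ |
| 3. Identification, $w'\ne w$, both of degree 1 | $(0,-1,0)$ | $1$ | $(\varepsilon/m)^{1/2}$ |
| 4. Identification, $w'=w$ of degree at least 3 | $(0,1,0)$ | $m^{-1}$ | $s^{-1/2}$ |
| 5. Identification, $w'=w$ of degree 2 | $(0,0,0)$ | $1$ | $1$ |
| 6. New row from a cumulant of order $k$ | $(1,1,k)$ | $m^{-1}$ | $\varepsilon^{3/4}$ |
| 7. New row from the last term of $K$ | $(1,2,4)$ | $m^{-2}$ | $\varepsilon m^{-1/2}$ |

Move 5 replaces $\omega$ by $(m-1)^{-1}\sum_{a_w}\omega$, and so reduces the number of columns that are not closed. Every other move multiplies the size by $O(\varepsilon^{1/2})$, since $s^2\ge m$.

The polynomial $\dot K$ is a sum of boundedly many diagrams. Each has size $O(m)$, has at most three vertices, and satisfies

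$$\|\omega\|_\infty\le Cm^{1-c}.\tag{A.8}$$

All seven moves preserve (A.8). Expand each diagram repeatedly, and stop when it is closed or has undergone $M_0$ moves other than move 5. This produces boundedly many diagrams.

Each diagram has at most $3M_0+3$ vertices, a bound that does not depend on $L$. The errors from (A.5) therefore total $O(m^{3M_0+5-D})=O(1/m)$. The diagrams that are stopped without being closed have size $O(m\varepsilon^{M_0/2})=O(1/m)$.

A closed diagram has $d=2c$. Put $\Delta=d-2r$. This is the sum over the rows of their degree minus 2, and it is a positive even integer. By (A.8),

$$\mathsf z(p)\le Cm^{1-\Delta/4}\,\varepsilon^{(d-r_3)/4}.$$

In case ii) of the theorem, $K$ has no cubic part, so $r_3=0$ throughout. There are three possibilities.

*First, $\Delta\ge4$.* Then $d\ge6$, so the size is $O(\varepsilon^{3/2})$ if $r_3=0$. In general it is $O(\varepsilon^{1/2})$, which is $O(m^{1/2}\varepsilon^{3/2})$.

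*Second, two rows of degree 3.* This occurs only in case i). The second claim of Lemma A.4 gives $\Lambda_t(p)\prec m^{1/2}\varepsilon^{3/2}$.

*Third, one row of degree 4.* These diagrams are multiples of $p_*=\sum_i(\sum_a\xi_{ia}^2)^2$, which has size $m^{3/2}\varepsilon$. We compute their total coefficient.

They descend from the quartic part of $\dot K$ by moves 1, 2, 4 and 5, since all column degrees stay even. A use of move 1 or 2 improves (A.8) by a factor $1/m$, and so contributes $O(m^{-2})$ to the coefficient.

Among the other histories, a term $\sum_{i,a}g_a\xi_{ia}^4$ undergoes move 4 in three ways, followed by move 5 if needed. It contributes $3\langle g\rangle/m+O(m^{-2})$. A term $m^{-1}\sum_{i,a,b}g_{ab}\xi_{ia}^2\xi_{ib}^2$ undergoes only move 5, and contributes $m^{-3}\sum_{a,b}g_{ab}+O(m^{-2})$. By (A.3), the total coefficient is

$$\frac1{8m}\,\frac{d}{dt}\Big\{\langle\sigma^4\kappa_4\rangle+\vartheta\langle v^2\rangle^2\Big\}+O(m^{-2})=O(m^{-2}).$$

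These diagrams therefore contribute $\prec m^{-1/2}\varepsilon\le\varepsilon^{3/2}$.

By Lemma A.4 we conclude that, uniformly in $t$, $\Lambda_t(\dot K)\prec m^{1/2}\varepsilon^{3/2}=s^{3/2}/m$ in case i), and $\Lambda_t(\dot K)\prec\varepsilon^{3/2}$ in case ii). Theorem 2.1 follows from (A.6). ∎

## Appendix B. Proof of Theorem 3.1

Under the alternatives, take $\mu=0$ and $\mathbf A=\mathbf I$. Let $H$ be the inverse of the sum of squares matrix, centred or not, of $m+q'$ observations, where $\sqrt m\le q'\le m$.

A principal block of $H$ of order 1 or 2 is the inverse of the Gram matrix of the corresponding columns, after projection onto an independent subspace of dimension $q'+O(1)$. By (A.1),

$$q'H_{aa}-1\prec q'^{-1/2},\qquad H_{ab}\prec q'^{-3/2}\quad(a\ne b).\tag{B.1}$$

### B.1. Proof of i)

Under the MVN, replacing $(x,y)$ by $(x+y,x-y)/\sqrt2$ preserves their law and changes the sign of $W$. Given $H$, the $W$'s are thus independent and symmetric. By Markov's inequality over their signs, the size is at most $1/\log m$.

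Under the alternative, the coordinates of $x$ and $y$ have fourth cumulants $\kappa_{4,a}/2$. By (B.1), outside a negligible event,

$$\mathbb E(W\mid H)=\sum_a\kappa_{4,a}H_{aa}^2=(4\kappa+o(1))\frac m{q^2}.$$

Also $\mathbb E(W^2\mid H)\le C\|H\|_F^4\prec m^4/q^6$.

So the squared conditional mean of $\sum W$ has order $m^2/q^2$. Its conditional variance and the conditional mean of $\sum W^2$ are both $\prec m^4/q^5$. The ratio of these two orders is $q^3/m^2\ge m^{3\delta}$, so the power tends to 1. ∎

### B.2. Proof of ii)

*Power.* Condition on the whitening sample. Then $x_i\cdot x_j=\tilde S_i^TN\tilde S_j$, where the $\tilde S_i$ have independent standardized coordinates with fourth cumulants $\beta_a=\kappa_{4,a}/2$.

Truncation at $|\tilde S_i|^2\le2m$ and the matrix Chernoff bound show that $\|N-I\|\to0$ in probability. Together with (A.1), they also show that (3.1) holds with probability tending to 1. Put

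$$g_j=(\operatorname{tr}N^j)^2+2\operatorname{tr}N^{2j},\qquad l_j=\sum_a\beta_a\big((N^j)_{aa}\big)^2,\qquad\Omega=\sum_{a,b}\beta_a\beta_bN_{ab}^4 .$$

The four factors in $h$ have expectations

$$\mathbb E(x\cdot y)^4=3g_2+6l_2+\Omega,\qquad\mathbb E\{|z|^2|w|^2+2(z\cdot w)^2\}=g_1,$$

$$\mathbb E(x\cdot z)^2(x\cdot w)^2=g_2+l_2,\qquad\mathbb E|y|^4=g_1+l_1 .$$

When $\|N-I\|=o(1)$, we have $g_j=m^2(1+o(1))$, $l_j=\sum\beta_a+o(m)$ and $\Omega=\sum\beta_a^2+o(m)$. Therefore

$$\mathbb Eh=\Omega g_1+3(l_2g_1-l_1g_2)-3l_1l_2=m^3\big(\langle\kappa_4^2\rangle/4+o(1)\big).$$

For bounded $\|N\|$ we have $\mathbb Eh^2=O(m^8)$. The conditional mean of $h$ given one argument is a bounded linear combination of terms

$$m^2(\tilde S^TM\tilde S)^2,\qquad m^3\,\tilde S^TM\tilde S,\qquad m^2\sum_a\beta_a(N\tilde S)_a^4,$$

with $\|M\|=O(1)$. Each of these has variance $O(m^7)$. Counting pairs of quadruples by their overlap gives

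$$\operatorname{Var}T_4\le C\big(m^7/k+m^8/k^2\big)=O(m^{6-\delta}).\tag{B.2}$$

Chebyshev's inequality shows that the power tends to 1.

*Size.* Differences of EC observations are EC and centred. Condition on the whitening sample and on the radii. Then $x_i=R_iMu_i$, where $\|M\|=1$, the $R_i$ are fixed, and the $u_i$ are independent and uniform on the sphere of radius $\sqrt m$.

Suppose first that $\max R_i^2\le26$. Both terms of $h$ are homogeneous of degrees $(4,4,2,2)$ in its arguments. So $\mathbb Eh$ is a multiple of its value for normal vectors, which is 0 by the formula above with $\beta_a=0$. The argument for (B.2) applies as well. The probability of rejection is thus $O(m^{-\delta}\log^2m)$.

Now suppose $\max R_i^2>26$. We show that (3.1) has probability $o(1)$, uniformly in the radii and in $M$.

If at least half of the $R_i^2$ exceed 6, let $e$ be a top left singular vector of $M$. Then $k^{-1}\sum(x_i\cdot e)^2\ge3-o_P(1)$, which violates (3.1).

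Otherwise some $R_i^2$ is at most 6, and (3.1) forces $|Mu_i|^2\ge m/12$ for that index. By concentration on the sphere, all the $|Mu_j|^2$ lie within $m^{2/3}$ of their common mean with probability tending to 1. They then all exceed $m/13$. So (3.1) forces every $R_j^2\le26$, a contradiction. ∎

### B.3. Proof of iii)

Multiplying the observations by independent random signs multiplies $c_{ij}$ by the product of signs $i$ and $j$. The average of $T_3^2$ over the signs is $2\sum_{i\ne j}c_{ij}^6$. The size is therefore at most $2/\log m$.

For the power, build $H$ from all rows except the first four, and put $B=H/(1+\operatorname{tr}H)$. By (B.1), $B_{aa}=(1+o(1))/m$ outside a negligible event, and $B_{ab}\prec m^{-1}q^{-1/2}$ for $a\ne b$. The block of $\mathbf P$ on these four rows is proportional to $(I+u)^{-1}$, where

$$u_{kl}=\sum_{a,b}B_{ab}\,(S_{ka}S_{lb}-\delta_{kl}\delta_{ab})\prec q^{-1/2}.$$

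Thus $c_{kl}=-u_{kl}+\cdots$ is a power series in $u$. In particular $\sum_{i\neq j} c_{ij}^6\prec m^2q^{-3}\le m^{-3\delta}$.

By sign equivariance, rows $k$ and $l$ occur an odd number of times in each monomial of $c_{kl}$, and the other rows an even number of times. Each monomial therefore contains a *cross* factor, that is, some $u_{k'l'}$ with $k'\ne l'$.

Consider the three products $c_{12}^3$, $c_{12}^3c_{34}^3$ and $c_{12}^3c_{13}^3$. Each consists of $j$ cubes and has $2\ell$ rows of odd degree, with $(j,\ell)=(1,1),(2,2),(2,1)$ respectively. Truncate their series at order 20, with error $\prec m^{-6}$. Then expand each factor $u_{kl}$ over its labels $a,b$, and take expectations given $B$.

Group the terms by the pattern of coincidences among the labels. Suppose a pattern has $E$ factors, $V$ distinct labels, and $E'$ factors with $a\ne b$. Its contribution is

$$\prec m^{V-E}q^{-E'/2}\le m^{-(E-V+E'/3)-\delta E'/2}.\tag{B.3}$$

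The contribution vanishes if some label occurs exactly once in some row, so assume that this does not happen.

For a label $a$, let $d_a$ be its number of occurrences. Let $o_a$ be the number of rows in which it occurs an odd number of times. Let $D_a$ be the number of cross factors with both labels equal to $a$. Then

$$d_a/2-1\ge o_a/2+D_a/3 .\tag{B.4}$$

If $a$ occurs in one row only, then $D_a=0$ and (B.4) is immediate. If $d_a\ge6$, it follows from $o_a\le d_a/3$ and $D_a\le d_a/2$. The remaining cases have row multiplicities $(2,2)$ or $(3,2)$, and there the inequality is strict. Equality holds only for $d_a=2$, for $d_a=3$, or for multiplicities $(3,3)$ with $D_a=3$.

We have $\sum o_a\ge2\ell$ and $\sum D_a\ge3j-E'$. Summing (B.4) over the labels gives

$$E-V+E'/3\ge j+\ell .$$

By (B.3), a pattern contributes $o(m^{-j-\ell})$ unless $E'=0$ and all these inequalities are equalities. In that case every $d_a$ is even. A label with $d_a=2$ gives an isolated factor $S_{ka}^2-1$, which has mean zero. So every label must have type $(3,3)$ with $D_a=3$. This forces $V=j=\ell$ and $E=3j$, and only the leading monomial remains. Hence

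$$\mathbb E\,c_{12}^3=-\frac{\langle\kappa_3^2\rangle+o(1)}{m^2},\qquad\mathbb E\,c_{12}^3c_{34}^3=\frac{\langle\kappa_3^2\rangle^2+o(1)}{m^4},\qquad\mathbb E\,c_{12}^3c_{13}^3=o(m^{-3}).$$

Since $n/m\to1$ and $\mathbb Ec_{12}^6=o(m^{-2})$, it follows that $T_3+\langle\kappa_3^2\rangle\to0$ in $L^2$. The threshold $(\log m)\sum c_{ij}^6$ tends to 0 in probability, so the power tends to 1. ∎
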